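# Nondominated Sequence Independent Lifting in Mixed 0-1 Programming with Nonnegative Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifting is sequence independent when the lifting function is superadditive. Otherwise one lifts with a superadditive function below it, and nondominated functions of this kind have been found one class of inequalities at a time. We give a general construction. Every tight valid inequality of a mixed 0-1 set whose $m$ linking rows have nonnegative coefficients has a nondominated and maximal superadditive valid lifting function with finitely many linear pieces. For rational data it is computed by a finite algorithm, for which we have no polynomial time bound. The function can be chosen to be extreme. Alternatively, for any $c>Hm$, where $H=1.691\ldots$, it can be chosen to be at least $1/c$ times every superadditive valid lifting function, and the constant $Hm$ is best possible. For a single row and an inequality in 0-1 variables with integer coefficients and right-hand side $\alpha_0$, we obtain a nondominated and maximal function from the lifting function in $O(\alpha_0^2)$ arithmetic operations.

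## 1 Introduction

Lifting turns an inequality that is valid when some variables are fixed into one that is valid when they are released. The coefficients of the released variables are governed by the *lifting function* $f$ of the original inequality, which we call the *seed*. Normally this function has to be recomputed after each step, and the outcome depends on the order of the steps.

Wolsey [1977] showed for 0-1 programs that both difficulties disappear if $f$ is superadditive. Gu, Nemhauser, and Savelsbergh [2000] proved this for mixed 0-1 programs, and Atamtürk [2004] for general mixed integer programs. When $f$ is not superadditive, any superadditive $g\le f$ still gives valid coefficients. Gu, Nemhauser, and Savelsbergh asked that such a $g$ be *nondominated* and *maximal*, and found a function with both properties for minimal cover inequalities. For a general seed they gave only the function $\gamma(z)=\inf_u\{f(z+u)-f(u)\}$, which can be dominated.

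Later constructions exploit the shape of a particular $f$. They concern, among others, flow covers [Gu, Nemhauser, and Savelsbergh 1999], two-integer knapsacks [Agra and Constantino 2007], knapsacks with additional rows [Zeng and Richard 2007, 2011], and covers and knapsack cover inequalities [Letchford and Souli 2019, 2020; Prasad, Vitercik, Balcan, and Sandholm 2025]. For a general seed, Zorn's lemma gives a nondominated function, just as it gives minimal liftings of cut-generating functions (see Basu, Dey, and Paat [2019]). It gives neither a finite description nor an algorithm. To our knowledge, neither was available for general seeds, even with one row.

In this paper we remove the assumptions on the shape of $f$. We work in the setting of Gu, Nemhauser, and Savelsbergh [2000]: there are $m$ linking rows with nonnegative coefficients, and variables are lifted from zero. We take the seed to be tight.

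Our main result, Theorem 2, is that every piecewise linear, nonnegative, superadditive $g_0\le f$ lies below a nondominated and maximal superadditive $g\le f$ with finitely many pieces. The function $g$ is computable for rational data, and it equals $f$ when $f$ is superadditive. Theorem 3 finds the exact range of the nondominated functions at each point. It also gives a necessary and sufficient condition, weaker than superadditivity of $f$, for sequence independent lifting of integer variables without upper bounds. Theorem 4 determines how well one function can approximate all superadditive $g'\le f$ at once: the threshold factor is $1.691\ldots\times m$.

We prove only finiteness for the general algorithm. For one row we give a second algorithm, which is quadratic in the number of values of $f$. It extends the result for minimal covers to every 0-1 seed with integer coefficients (Theorem 5), and it handles mixed seeds up to a prescribed additive error (Theorem 6).

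Section 2 sets up lifting and characterizes nondominated functions. Section 3 contains the general construction and its consequences. Sections 4 and 5 treat single rows with 0-1 seeds and with mixed seeds.

## 2 Lifting

Let $C_0,\ldots,C_\nu$ partition the variables. For each $k$, let $Y_k\subseteq R_+^{|C_k|}$ be given by linear inequalities and by 0-1 restrictions on some of the variables, with $0\in Y_k$. We study

$$X=\Big\{x\in Y_0\times\cdots\times Y_\nu:\ \sum_j a_jx_j\le d\Big\},$$

where $a_j\in R^m_+$ and all $m$ components of $d$ are positive. Fixing the variables outside $C_0$ at zero gives a set $X^0\subseteq Y_0$. The seed is an inequality

$$\sum_{j\in C_0}\alpha_jx_j\le\alpha_0 \tag{1}$$

that is valid for $X^0$ and *tight*, that is, satisfied with equality at some point of $X^0$. Tightness can always be arranged by lowering $\alpha_0$. On $Z=[0,d]$ the lifting function is

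$$f(z)=\min\Big\{\alpha_0-\sum_{j\in C_0}\alpha_jx_j:\ x\in X^0,\ \sum_{j\in C_0}a_jx_j\le d-z\Big\}. \tag{2}$$

The minimum is attained, since $X^0$ is a finite union of polyhedra. The function $f$ is nondecreasing, $f(0)=0$, and $f(d)\le\alpha_0$.

**Definition.** A function $g\le f$ on $Z$ is a *superadditive valid lifting function* if $g(z)+g(u)\le g(z+u)$ whenever $z,u,z+u\in Z$. Such a function is

- *nondominated* if no other such function $g'$ satisfies $g'\ge g$;
- *extreme* if $g\le\lambda g_1+(1-\lambda)g_2$, for two such functions and $0<\lambda<1$, implies $g_1=g_2=g$;
- *maximal* if $g=f$ on the set $E$ of points at which no sequence of lifting steps, for any choice of further blocks, lowers the lifting function.

**Theorem 1** (Gu, Nemhauser, and Savelsbergh [2000], Theorems 2 and 3) *If $f$ is superadditive, then lifting leaves the lifting function unchanged. In general, let $g$ be a superadditive valid lifting function. Suppose that $\sum_{j\in C_k}\alpha_jx_j\le g(\sum_{j\in C_k}a_jx_j)$ for all $k\ge1$ and all $x\in Y_k$ with $\sum_{j\in C_k}a_jx_j\le d$. Then $\sum_j\alpha_jx_j\le\alpha_0$ is valid for $X$.*

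We will build $g$ by raising values on one part of $Z$ at a time, so we need a notion of validity for functions that are not yet superadditive.

**Definition.** A *family* is a finite list $z^1,\ldots,z^n$ of points of $Z$, with repetitions allowed, whose sum is in $Z$. It *violates* a function $p:Z\to R_+$ if $\sum_ip(z^i)>f(\sum_iz^i)$. The function $p$ is *admissible* for $f$ if no family violates it.

Every nonnegative superadditive valid lifting function is admissible. Since $f$ is nondecreasing, points with $p(z^i)=0$ can be deleted from a violating family. The *closure* of $p$ and, for admissible $p$, the *residual* of $f$ are

$$\bar p(z)=\sup\Big\{\sum_ip(z^i):\ \sum_iz^i=z\Big\},\qquad f_p(z)=\inf\{f(z+u)-\bar p(u):\ u,z+u\in Z\}.$$

Finally, let $\hat f(0)=0$ and

$$\hat f(z)=\min\{f(nz)/n:\ n=1,2,\ldots,\ nz\in Z\}\qquad\text{for } z\ne0. \tag{3}$$

This is the coefficient of an integer variable with column $z$ and no upper bound when it is lifted first [Wolsey 1976]. Taking $n$ copies of $z$ shows that every admissible function, and every superadditive valid lifting function, is at most $\hat f$. We write $e_p$ for the function that (3) gives when $f$ is replaced by $f_p$.

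The next two propositions use only that $f$ is nondecreasing and $f(0)=0$. They therefore apply to residuals as well.

**Proposition 1** *Let $p$ be admissible for $f$.*

**i** *$\bar p$ is a nondecreasing superadditive valid lifting function. Moreover, $f_p(0)=0$ and $f_p(z+u)\ge f_p(z)+\bar p(u)$, so $f_p$ is nondecreasing.*

**ii** *For $q:Z\to R_+$, the maximum $p\vee q$ is admissible for $f$ if and only if $q$ is admissible for $f_p$. In that case $f_{p\vee q}=(f_p)_q$.*

**iii** *$p\le e_p\le f_p\le f$. If $p'\ge p$ is admissible, then $p'\le e_{p'}\le e_p$.*

**Proof.** Concatenating families shows that $\bar p$ is superadditive, and admissibility says that $\bar p\le f$. A nonnegative superadditive function is nondecreasing. Also $0\le f_p(0)\le f(0)=0$, and

$$f(z+u+v)-\bar p(v)\ge f(z+u+v)-\bar p(u+v)+\bar p(u)\ge f_p(z)+\bar p(u).$$

Taking the infimum over $v$ completes the proof of **i**.

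Split a family according to which of $p$ and $q$ is larger. This gives $\overline{p\vee q}(w)=\sup\{\bar p(u)+\bar q(v):u+v=w\}$, from which both claims in **ii** follow.

By **ii** with $q=p$, the function $p$ is admissible for $f_p$, so $p\le e_p$. The inequalities $e_p\le f_p\le f$ and $e_{p'}\le e_p$ follow from the definitions. $\square$

Thus $e_p(z)$ bounds the value to which $p(z)$ can still be raised. Under a concavity condition, all these bounds can be attained together.

**Proposition 2** *Let $p$ be admissible, and let $e_p$ be concave on a convex set $D\subseteq Z$. Then the function that equals $e_p$ on $D$ and $p$ elsewhere is admissible.*

**Proof.** Let $q=e_p$ on $D$ and $q=0$ elsewhere. If $z^1,\ldots,z^n$ is a family in $D$ with mean $y$, then

$$\sum_ie_p(z^i)\le n\,e_p(y)\le f_p(ny)=f_p\Big(\sum_iz^i\Big).$$

So $q$ is admissible for $f_p$, and $p\vee q$ is admissible for $f$. $\square$

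Condition (c) below is the analogue of the symmetry condition for maximal dual-feasible functions; see Köppe and Wang [2017].

**Proposition 3** *The following are equivalent: (a) $g$ is a nondominated superadditive valid lifting function; (b) $g$ is admissible and $e_g=g$; (c) $g$ is admissible and $f_g=g$. Every such $g$ satisfies $g\ge\gamma$ and is maximal.*

**Proof.** Assume (a). Deleting from a family the points at which $g$ is negative shows that $g\vee0$ is admissible. Its closure is at least $g$ and hence equals $g$, so $g$ is admissible. If $e_g(z)>g(z)$, then Proposition 2 with $D=\{z\}$, followed by taking the closure, gives a function that dominates $g$. Hence (b) holds.

Assume (b). By Proposition 1, every admissible $g'\ge g$ equals $g$. This applies to $\bar g$ and to every superadditive valid lifting function above $g$, which proves (a). For $z\neq0$, choose $n$ attaining the minimum in $e_g(z)$. Then

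$$n\,g(z)=f_g(nz)\ge f_g(z)+(n-1)g(z),$$

which proves (c). Finally, (c) implies (b) because $g\le e_g\le f_g$.

Since $\bar g\le f$, we have $g=f_g\ge\gamma$. Let $z\in E$ and $u,z+u\in Z$. Lifting a 0-1 variable with column $u$ and coefficient $f(u)$ changes the lifting function at $z$ to $\min\{f(z),f(z+u)-f(u)\}$. So $f(z+u)-f(u)\ge f(z)$ for all such $u$, and $g(z)\ge\gamma(z)\ge f(z)$. $\square$

## 3 Sequence independent lifting

### 3.1 Piecewise linear functions

**Definition.** A *cell* is the solution set of finitely many linear equations and inequalities, strict or not. It is *conic* if these relations are homogeneous. A *semilinear* set is a finite union of cells. A function is *piecewise linear* if its domain can be partitioned into finitely many cells on each of which it is affine. Continuity is not required.

We use the following standard consequences of Fourier–Motzkin elimination (see van den Dries [1998], Chapter 1). Semilinear sets are closed under Boolean operations and projection, and a real function is piecewise linear exactly when its graph is semilinear. Hence sums, finite minima and finite maxima of piecewise linear functions are piecewise linear. So is the infimum or supremum over some of the arguments, subject to semilinear constraints, wherever it is finite. For rational data these operations are effective, and equality of two such functions on a cell can be tested. In particular, the function $f$ in (2) is piecewise linear.

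Let $|z|$ be the sum of the components of $z\ge 0$. For $0<\delta\le\min_id_i$, let

$$B_\delta=\{z\ge0:\ 0<|z|\le\delta\},\qquad Z_\delta=\{z\in Z:\ |z|>\delta\}.$$

For small $\delta$, a linear relation with a nonzero constant term holds either everywhere or nowhere on $B_\delta$. Therefore

$$\text{every cell agrees with a conic cell on } B_\delta \text{ for all sufficiently small }\delta. \tag{4}$$

**Lemma 1** *If $p$ is admissible and piecewise linear, then $\bar p$ and $f_p$ are piecewise linear, and $e_p$ is piecewise linear on every $Z_\delta$.*

**Proof.** By (4) there are $\delta_0>0$ and conic cells $K_1,\ldots,K_s$ partitioning $R^m_+\setminus\{0\}$ such that $p$ is affine on each $K_j\cap B_{\delta_0}$. Since $0\le p(z/n)\le f(z)/n$ for all $n$, it is in fact a linear function $\ell_j$ there.

Points of $K_j\cap B_{\delta_0}$ with sum $w$ have total value $\ell_j(w)$, and $w\in K_j$. Conversely, each $w\in K_j$ splits into equal parts that lie in $K_j\cap B_{\delta_0}$. A family has at most $M=\lfloor|d|/\delta_0\rfloor$ points in $Z_{\delta_0}$. Hence

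$$\bar p(z)=\sup\Big\{\sum_{j=1}^s\ell_j(w^j)+\sum_{i=1}^Mp(z^i):\ w^j\in K_j\cup\{0\},\ z^i\in Z,\ \sum_jw^j+\sum_iz^i=z\Big\}. \tag{5}$$

So $\bar p$ is piecewise linear, and then so is $f_p$. On $Z_\delta$, the minimum that defines $e_p$ involves only $n\le|d|/\delta$. $\square$

Near the origin, $e_p$ can have infinitely many pieces. For example, if $f=1$ on $(0,1]$, then $\hat f(z)=1/\lfloor1/z\rfloor$. We will deal with this by allowing real multiples in (3).

**Lemma 2** *Let $\varphi\ge0$ be piecewise linear on $Z$, and let $L\ge0$. Then $\inf\{\varphi(tz)/t:\ t>L,\ tz\in Z\}$ is piecewise linear on the set of $z\ge0$ for which such a $t$ exists.*

**Proof.** Put $\tau=1/t$. A relation $b\cdot(tz)\le b_0$ becomes $b\cdot z\le\tau b_0$, and similarly for equations and strict inequalities. If $\varphi(y)=c\cdot y+c_0$ on the cell containing $tz$, then $\varphi(tz)/t=c\cdot z+\tau c_0$. So we are minimizing a piecewise linear function of $(z,\tau)$ subject to $\tau>0$ and $L\tau<1$. $\square$

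We also need the *conic case*, in which $Z$ is replaced by $R^m_+$ and both $f$ and $p$ are piecewise linear and positively homogeneous. Propositions 1 and 2 hold in this case with the same proofs. The functions $\bar p$ and $f_p$ are homogeneous, so all terms in (3) are equal and $e_p=f_p$. By (4), a homogeneous piecewise linear function is linear on each of finitely many conic cells that partition $R^m_+\setminus\{0\}$. Formula (5) holds with $M=0$, so $\bar p$ and $e_p$ are piecewise linear on all of $R^m_+$.

### 3.2 Lifting

The following procedure modifies a current admissible, piecewise linear function $p$. Its argument $S$ is a cell. In the conic case, all cells are taken to be conic.

**Lift**$(S)$.

1. Partition $S$ into nonempty cells $D_1,\ldots,D_s$ on each of which $e_p$ is affine. Record the restriction $\ell_j$ of $e_p$ to $D_j$.
2. For $j=1,\ldots,s$: if $e_p=\ell_j$ on $D_j$ still holds for the current $p$, then set $p=\ell_j$ on $D_j$. Otherwise call Lift$(D_j)$.

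Lifting in groups was used by Marchand and Wolsey [1999]. Giving one column its best coefficient and then extending to the others is the approach of Dey and Wolsey [2010] and Basu, Dey, and Paat [2019] for cut-generating functions. The difficulty here is that each assignment can break the remaining cells into smaller ones. The next lemma shows that this cannot go on forever.

**Lemma 3** *Let $S_0=Z_\delta$ or, in the conic case, $S_0=R^m_+\setminus\{0\}$. Then Lift$(S_0)$ terminates. It only raises $p$, and only on $S_0$. The final $p$ is admissible and piecewise linear, and $e_p=p$ on $S_0$.*

**Proof.** By Proposition 2, each assignment raises $p$ and keeps it admissible. It also keeps $p$ piecewise linear, and homogeneous in the conic case. By Proposition 1, $e_p=p$ holds on a cell from the moment it is assigned. It remains to prove termination. Each call makes finitely many direct calls, so it suffices to bound the depth of the recursion.

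Consider nested calls on $S_0\supseteq S_1\supseteq\cdots\supseteq S_k$, where $k\ge1$. Let $p_i$ be the current function when the call on $S_i$ begins, and let $e_i=e_{p_i}$. Then

$$p_0\le\cdots\le p_k\le e_k\le\cdots\le e_0 .$$

For $0\le i<k$, define

$$q_i=\begin{cases}e_i&\text{on }S_{i+1}\\ p_i&\text{elsewhere,}\end{cases}\qquad\text{and let}\qquad q=\begin{cases}e_{k-1}&\text{on }S_k\\ p_k&\text{elsewhere.}\end{cases}$$

Since $e_i$ is affine on the cell $S_{i+1}$, each $q_i$ is admissible. The function $q$ is not admissible. Otherwise $q\ge p_k$ would give $q\le e_k$, hence $e_k=e_{k-1}$ on $S_k$, and the call on $S_k$ would not have been made.

Fix $i<k$. The call on $S_i$ changes nothing outside $S_i$, so $q=p_k=p_i=q_i$ outside $S_i$. On $S_{i+1}$ we have $q\le e_{k-1}\le e_i=q_i$. Since $q_i$ is admissible, every family that violates $q$ contains a point of $S_i\setminus S_{i+1}$. These $k$ sets are disjoint, so every such family has at least $k$ points in $S_0$.

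Case 1: $S_0=Z_\delta$.
The sum of the family is in $Z$, so $k<|d|/\delta$.

Case 2: the conic case.
Let $z^1,\ldots,z^n$ be a family of nonzero points with sum $w$ that violates $q$. The linear program

$$\max\Big\{\sum_l\tau_l\,q(z^l):\ \sum_l\tau_lz^l=w,\ \tau\ge0\Big\}$$

has a bounded feasible region and a value greater than $f(w)$. A basic optimal solution has at most $m$ positive components. Since $q$ is homogeneous, the corresponding points $\tau_lz^l$ violate $q$. Hence $k\le m$. $\square$

We can now prove the main result.

**Theorem 2** *Let $f$ be the lifting function (2), and let $p_0$ be admissible and piecewise linear. Then there is a piecewise linear superadditive valid lifting function $g\ge p_0$ that is nondominated and maximal. For rational data, a finite algorithm computes $g$. If $p_0=0$, then $g$ is also extreme.*

**Proof.**
1\. *A homogeneous function.* Let $\varphi=f_{p_0}$ and

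$$\psi(z)=\inf\{\varphi(tz)/t:\ t>0,\ tz\in Z\}\qquad\text{for } z\in R^m_+.$$

The function $\psi$ is nonnegative, nondecreasing and positively homogeneous, and $\psi\le\varphi$ on $Z$. It is piecewise linear by Lemmas 1 and 2. Run Lift$(R^m_+\setminus\{0\})$ in the conic case, with $\psi$ in place of $f$, starting from the zero function. Call the result $\sigma$. Then $\sigma\le\bar\sigma\le\psi_\sigma=\sigma$. So $\sigma$ is superadditive and

$$\sigma(z)=\inf_{u\ge0}\{\psi(z+u)-\sigma(u)\}. \tag{6}$$

The restriction of $\sigma$ to $Z$ is admissible for $\varphi$. By Proposition 1, $p_1=p_0\vee\sigma$ is admissible for $f$, and $\Phi=f_{p_1}$ equals $\varphi_\sigma$.

2\. *The function $p_1$ cannot be raised near the origin.* Fix $z\ge0$ with $z\ne0$, and let $t^*=\max\{t:tz\in Z\}$. Define

$$\theta(t)=\Phi(tz)-\sigma(tz)\qquad\text{for }0<t\le t^*.$$

This function is piecewise linear. By Proposition 1, applied to $\varphi$ and $\sigma$, it is nonnegative and nondecreasing.

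Let $\eta>0$. By (6) and the definition of $\psi$, there are $u\ge0$ and $t>0$ such that $t(z+u)\in Z$ and $\varphi(tz+tu)<t(\sigma(z)+\sigma(u)+\eta)$. Since $\Phi(tz)\le\varphi(tz+tu)-\sigma(tu)$, we get $\theta(t)<t\eta$. Hence $\inf_t\theta(t)/t=0$.

On some interval $(0,t_1]$ we have $\theta(t)=a+bt$ with $a,b\ge0$. Together with monotonicity, this gives $\theta(t)/t\ge\theta(t_1)/t^*$ for all $t\in(0,t^*]$. So $\theta=0$ on $(0,t_1]$.

The semilinear set $\{z\in Z:\Phi(z)=\sigma(z)\}$ thus contains an initial segment of every ray of $R^m_+$. By (4), it contains some $B_\delta$. On $B_\delta$,

$$\sigma\le p_1\le e_{p_1}\le\Phi=\sigma .$$

3\. *The rest of $Z$.* Run Lift$(Z_\delta)$ for $f$, starting from $p_1$, and call the result $g$. Then $e_g=g$ on $Z_\delta$ by Lemma 3. On $B_\delta$ we have $g\le e_g\le e_{p_1}=p_1=g$, and $e_g(0)=g(0)=0$. By Proposition 3, $g$ is nondominated and maximal. All steps, including the choice of $\delta$, are effective for rational data.

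4\. *The function $g$ is extreme if $p_0=0$.* In this case $\varphi=f$ and $p_1=\sigma$ on $Z$. Suppose that $g\le\lambda g_1+(1-\lambda)g_2$ as in the definition. The same combination of the closures of $g_1\vee0$ and $g_2\vee0$ is a superadditive valid lifting function above $g$, so it equals $g$. Hence each $g_i$ equals its closure, $g_i\ge0$, and $g=\lambda g_1+(1-\lambda)g_2$.

For $z\ge0$, the sequence $2^kg_i(2^{-k}z)$ is defined for large $k$ and is nonincreasing. Its limit $\sigma_i$ is nonnegative and superadditive on $R_+^m$. Also $\sigma_i\le g_i$ on $Z$, and $\sigma_i(2z)=2\sigma_i(z)$. For an integer $1\le n\le2^k$,

$$2^k\sigma_i(z)=\sigma_i(2^kz)\ge\sigma_i(nz)+(2^k-n)\sigma_i(z)\ge2^k\sigma_i(z),$$

so $\sigma_i(nz)=n\sigma_i(z)$. Since $\sigma_i$ is nondecreasing, it is positively homogeneous. It follows that $\sigma_i\le\psi$. As $g=\sigma$ on $B_\delta$, we have $\sigma=\lambda\sigma_1+(1-\lambda)\sigma_2$.

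We claim that $\sigma_1,\sigma_2\ge p$ throughout the run in part 1. This is true at the start. If it is true just before the assignment of a cell $D$, then $\sigma_1,\sigma_2\le e_p$ by Proposition 1. Their combination $\sigma$ equals $e_p$ on $D$, so both equal $e_p$ on $D$, and the claim persists. Therefore $g_i\ge\sigma_i\ge p_1$ on $Z$. The same induction along the run in part 3 gives $g_1,g_2\ge g$, and so $g_1=g_2=g$. $\square$

**Example.** Consider $8x_1+7x_2+6x_3+4x_4\le22$ with the cover inequality $x_1+x_2+x_3+x_4\le3$, taken from Gu, Nemhauser, and Savelsbergh [2000]. Here $f$ increases by one just after $5$, $12$ and $18$. We have $\sigma=0$ and may take $\delta=5$. The first partition is $(5,6]$, $(6,12]$, $(12,18]$, $(18,22]$, with values $\frac12,1,2,3$. Assigning $\frac12$ on $(5,6]$ lowers $e_p$ by $\frac12$ on $(6,7)$ and on $(12,13)$, which causes two recursive calls. The resulting extreme function is

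| $z$ | $[0,5]$ | $(5,7)$ | $[7,12]$ | $(12,13)$ | $[13,18]$ | $(18,22]$ |
|---|---|---|---|---|---|---|
| $g(z)$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ | $3$ |

Apart from its values at breakpoints, this is the piecewise constant function of Prasad et al. [2025].

### 3.3 Strength of the coefficients

We first determine how far nondominated functions can differ from each other. Let

$$\hat\gamma(z)=\inf\{\hat f(z+u)-\hat f(u):\ u,z+u\in Z\}.$$

**Theorem 3** *For each $z\in Z$, the values $g(z)$ of the nondominated superadditive valid lifting functions have maximum $\hat f(z)$ and infimum $\hat\gamma(z)$. Moreover, the following are equivalent.*

**i** *$\hat f$ is superadditive.*

**ii** *There is exactly one nondominated superadditive valid lifting function.*

**iii** *For every finite set of nonnegative integer variables with columns in $Z\setminus\{0\}$ and with no upper bounds or side constraints, the maximum sequential lifting coefficients do not depend on the order.*

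**Proof.** If $p$ is admissible, then $\bar p\le\hat f\le f$. By telescoping,

$$f_p(nz)\ge\inf_u\{\hat f(nz+u)-\hat f(u)\}\ge n\hat\gamma(z).$$

Hence

$$\hat\gamma\le e_p\le\hat f. \tag{7}$$

By Proposition 3, the same bounds hold for every nondominated $g$.

Let $p^u$ equal $\hat f(u)$ at $u$ and zero elsewhere. It is admissible by Proposition 2, so Theorem 2 gives a nondominated $g^u\ge p^u$. Then $g^u(u)=\hat f(u)$, and

$$g^u(z)\le g^u(z+u)-g^u(u)\le\hat f(z+u)-\hat f(u).$$

This proves the first claim. Since **i** says that $\hat\gamma=\hat f$, it is equivalent to **ii**.

Suppose that some of the variables in **iii** have been lifted. Let $p(z)$ be the largest coefficient among those with column $z$, or zero if there is none. Validity of the current inequality means that $p$ is admissible, and its lifting function is $f_p$. So the next variable, with column $a$, receives $e_p(a)$. Under **i**, this is $\hat f(a)$ by (7).

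If **i** fails, choose $z$ and $u$ with $\hat f(z)+\hat f(u)>\hat f(z+u)$, and take two variables with these columns. Each receives its value of $\hat f$ when it is lifted first. They cannot receive these values together, because $\bar p(z+u)\le\hat f(z+u)$ for every admissible $p$. So **iii** fails. $\square$

If $f$ is superadditive, then $\hat f=f$ and **i** holds. The converse is false. Let $X^0=\{(x,y):x+4y\le4,\ 0\le x\le2,\ y\in\{0,1\}\}$, with the first constraint as both linking row and seed. Then $f(z)=\max\{z,2\}$ on $(0,4]$, which is not superadditive, whereas $\hat f(z)=z$.

When **i** fails, no single function is best for all columns, and we ask how close one function can come. Let $s_1=1$, $s_{i+1}=s_i(s_i+1)$, and

$$H=\sum_{i\ge1}\frac1{s_i}=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$$

The next lemma is known from bin packing [Baker and Coffman 1981; Lee and Lee 1985], and we include its short proof. For $m=1$, our use of it parallels the analysis of a greedy knapsack heuristic by Kohli and Krishnamurti [1992].

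**Lemma 4** *If $\xi_1\ge\cdots\ge\xi_n>0$ and $\sum_i\xi_i\le1$, then $\sum_i1/\lfloor1/\xi_i\rfloor\le H$.*

**Proof.** Let $j$ be the least index such that $j>n$ or $\xi_j\le1/(s_j+1)$. Since $1/s_i-1/(s_i+1)=1/s_{i+1}$, induction gives $\sum_{l\ge i}\xi_l\le1/s_i$ for $i\le j$. So $\lfloor1/\xi_i\rfloor=s_i$ for $i<j$. For $l\ge j$ we have $\lfloor1/\xi_l\rfloor\ge s_j+1$, and therefore $1/\lfloor1/\xi_l\rfloor\le\xi_l(s_j+2)/(s_j+1)$. These terms add up to at most $(s_j+2)/(s_j(s_j+1))=1/s_j+1/s_{j+1}$. $\square$

**Theorem 4** *The function $\hat f/(Hm)$ is admissible. For every $c>Hm$ there is a piecewise linear, nondominated and maximal superadditive valid lifting function $g$, computable for rational data, such that*

$$g\ge\hat f/c\ge g'/c$$

*for every superadditive valid lifting function $g'$. For every $m$ there is a seed for which no superadditive valid lifting function satisfies $g\ge\hat f/c$ with $0<c<Hm$.*

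**Proof.**
1\. *Admissibility.* Let $z^1,\ldots,z^n$ be a family of nonzero points with sum $w$. Let $\xi_i=\max\{z^i_r/w_r:w_r>0\}$, and assign $i$ to a row $r$ that attains this maximum. Since $\lfloor1/\xi_i\rfloor z^i\le w$, we have $\hat f(z^i)\le f(w)/\lfloor1/\xi_i\rfloor$. The $\xi_i$ assigned to any one row add up to at most $1$. By Lemma 4, $\sum_i\hat f(z^i)\le Hm\,f(w)$.

2\. *A piecewise linear function.* Choose a rational $c'\ge Hm$ and an integer $L\ge1$ with $c'(L+1)/L\le c$. Let

$$v(z)=\inf\{f(tz)/t:\ t\in\{1,\ldots,L\}\cup(L,\infty),\ tz\in Z\}.$$

Then $v\le\hat f$, and $v$ is piecewise linear by Lemma 2. For $t>L$ and $n=\lfloor t\rfloor$,

$$\frac{f(tz)}t\ge\frac{f(nz)}{n+1}\ge\frac L{L+1}\hat f(z).$$

So $p_0=v/c'$ is admissible, piecewise linear, and at least $\hat f/c$. Now apply Theorem 2.

3\. *Sharpness.* Let $d=(1,\ldots,1)$. Take two 0-1 variables, both with column $d$, and the seed $x_1+x_2\le1$. Then $f=1$ on $Z\setminus\{0\}$. Fix $n$, and let

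$$\xi_i=\frac1{s_i+1}+\frac1{n\,s_{n+1}}\qquad\text{for } i=1,\ldots,n.$$

These numbers add up to $1$, and $\lfloor1/\xi_i\rfloor=s_i$. Multiplying each of the $m$ unit vectors by each $\xi_i$ gives $mn$ points with sum $d$, at which $\hat f$ takes the values $1/s_i$. If $g\ge\hat f/c$, then $(m/c)\sum_{i\le n}1/s_i\le g(d)\le1$. Letting $n\to\infty$ gives $c\ge Hm$. $\square$

For integer variables without upper bounds, no lifting procedure of any kind gives a coefficient above $\hat f$. For such variables Theorem 4 is therefore also a guarantee relative to exact lifting. For 0-1 variables no such guarantee is possible, since $f/\hat f$ is unbounded for the seed in part 3.

## 4 Lifted knapsack inequalities

Let $m=1$, and suppose that the seed has only 0-1 variables and integer coefficients. Then $f$ is integer valued. With $R=f(d)\le\alpha_0$, we have

$$f(z)=|\{k\in\{1,\ldots,R\}:\ \beta_k<z\}|,\qquad 0\le\beta_1\le\cdots\le\beta_R<d, \tag{8}$$

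where

$$\beta_k=d-\min\Big\{\sum_{j\in C_0}a_jx_j:\ x\in X^0,\ \sum_{j\in C_0}\alpha_jx_j\ge\alpha_0-k+1\Big\}.$$

If $X^0$ is a 0-1 knapsack set, dynamic programming over objective values finds all $\beta_k$ in $O(|C_0|\alpha_0)$ operations, as in Zemel [1989]. We assume $R\ge1$, since otherwise $f=0$.

Our algorithm also works with values rather than weights. It first moves the jumps of a step function as far left as possible, and then raises the values at the jumps. Functions of this shape were used for cover inequalities by Letchford and Souli [2019].

**Theorem 5** *Let $f$ be given by (8). With $O(R^2)$ arithmetic operations and comparisons, one can compute a nondominated and maximal superadditive valid lifting function $g\ge\lfloor\hat f/1.7\rfloor$. It has at most $R$ breakpoints, and it is constant and integral between them.*

**Proof.** Put $\beta_k=d$ for $k>R$. Then, for all $z\in Z$ and $k\ge1$, we have $f(z)\ge k$ if and only if $z>\beta_k$. Let $n_k=\lceil(R+1)/k\rceil$.

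1\. *Thresholds.* For $t\in(0,d]^R$, let $p_t(z)=\max\{k:t_k<z\}$, where $\max\emptyset=0$. Then $p_t$ is admissible if and only if

$$\sum_it_{k_i}\ge\beta_{\sum_ik_i}\quad\text{for every nonempty list }k_1,\ldots,k_n\text{ in }\{1,\ldots,R\}. \tag{9}$$

Indeed, under (9), a family with positive values $k_i=p_t(z^i)$ has a sum greater than $\beta_{\sum k_i}$, so it does not violate $p_t$. If (9) fails for some list, then points slightly to the right of the $t_{k_i}$ violate $p_t$.

We start from

$$t_k=\max_{1\le n\le n_k}\beta_{\lceil1.7nk\rceil}/n.$$

Larger values of $n$ do not increase this maximum. For $z>0$, we have $\hat f(z)\ge1.7k$ exactly when $nz>\beta_{\lceil1.7nk\rceil}$ for all $n\ge 1$, that is, when $z>t_k$. So $p_t=\lfloor\hat f/1.7\rfloor$. This function is admissible by part 1 of the proof of Theorem 4, since $H<1.7$.

2\. *Lowering the thresholds.* For $l\ge1$, we maintain

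$$B(l)=\max\Big\{\beta_{l+\sum_ik_i}-\sum_it_{k_i}\Big\},$$

where the maximum is over all lists, including the empty one. Note that $B(l)=d$ for $l>R$. If $t_k$ is lowered to $\tau$, then the new values are found in $O(R)$ operations from

$$B'(l)=\max\{B(l),\ B'(l+k)-\tau\},\qquad l=R,\ldots,1.$$

For $t=(d,\ldots,d)$ we have $B=\beta$, so $R$ such updates give $B$ for the starting vector.

Separating the copies of $k$ in a list shows that lowering $t_k$ to $\tau$ preserves (9) if and only if $n\tau\ge B(nk)$ for all $n\ge1$. For $k=R,\ldots,1$, we lower $t_k$ to the least such value,

$$\tau=\max_{1\le n\le n_k}B(nk)/n\ \ge\ d/(R+1),$$

and update $B$. Take an $n$ that attains this maximum, and join $n$ copies of $k$ to a list that attains $B(nk)$. This gives a list $k,k_1,\ldots,k_s$, with $s\ge0$, such that after the step

$$t_k+\sum_{i=1}^st_{k_i}\le\beta_{k+\sum_ik_i}. \tag{10}$$

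Later steps only lower thresholds, so at the end (10) holds for every $k$. In particular $t_k<d$. Let $p=p_t$ and $T=\{t_1,\ldots,t_R\}$.

3\. *The residual of $p$.* Suppose that $z<t_k$. By (10), there are points $z^i>t_{k_i}$ with $z+\sum_iz^i\le\beta_{k+\sum k_i}$. Hence

$$f_p(z)\le f\Big(z+\sum_iz^i\Big)-\sum_ik_i\le k-1 .$$

If $z\notin T$ and $p(z)<R$, this applies with $k=p(z)+1$. If $p(z)=R$, then $f_p(z)\le f(z)\le R$. Thus $f_p=p$ on $Z\setminus T$.

For $z\in T$, we claim that

$$f_p(z)=\min\{f(z),\,p(z+)\},$$

where $p(z+)$ is the limit from the right. The right-hand side is an upper bound, because $f_p$ is nondecreasing, is at most $f$, and equals $p$ off $T$. For the lower bound, the empty family contributes $f(z)$. Given a nonempty family of positive points with $z+\sum_iz^i\le d$, move a small amount from $z^1$ to $z$. Since $p$ is a left continuous step function, $p(z^1)$ does not change. Admissibility then gives $f(z+\sum_iz^i)-\sum_ip(z^i)\ge p(z+)$.

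4\. *Values at the breakpoints.* For each $\tau\in T$ in turn, raise $p(\tau)$ to

$$y=e_p(\tau)=\min\{f_p(n\tau)/n:\ 1\le n\le d/\tau\}.$$

This minimum has at most $R+1$ terms, and $p$ remains admissible by Proposition 2. By Proposition 1, the new residual $F$ satisfies

$$F(z)=\min\{f_p(z),\ F(z+\tau)-y\},$$

where the second term is omitted if $z+\tau>d$. Off $T$ we still have $F=p$. So only the values on $T$ need to be updated, which we do in decreasing order. The arguments $n\tau$ and $z+\tau$ form two sorted lists, and they are located among the points of $T$ by merging. Each $\tau$ therefore costs $O(R)$ operations.

At the end $e_p=p$ on all of $Z$. By Proposition 3, $g=p$ is nondominated and maximal. $\square$

For integer data, at most $3R$ stored values arise from a division, each by an integer of at most $R+1$. All numbers therefore have $O(R\log R+\log d)$ bits.

The dependence on $R$, rather than on $\log R$, cannot be avoided if the pieces of $g$ are to be listed. Let $a_j=\alpha_j=2^{j-1}$ for $j=1,\ldots,s$, with $\alpha_0=2^s-1$ and $d=2\alpha_0$. Then $f(z)=\max\{0,\lceil z\rceil-\alpha_0\}$ is nondecreasing and vanishes on $[0,d/2]$, so it is superadditive. It is the only nondominated function, and it has $R=2^s-1$ breakpoints.

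**Example.** The inequality $3x_1+x_2+x_3+x_4+x_5\le4$ is valid for the 0-1 knapsack constraint

$$18x_1+9x_2+8x_3+6x_4+5x_5\le28 .$$

Here $\beta=(5,10,17,23)$, and $f$ is not superadditive because $f(6)+f(11)>f(17)$. Part 2 lowers the thresholds from $(11.5,23,28,28)$ to $(6,11.5,17,23)$. On the five intervals that these points determine, $g$ takes the values $0,1,2,3,4$. Part 4 gives $g(6)=1$, $g(11.5)=\frac32$, $g(17)=2$ and $g(23)=3$. Variables of weights $6$ and $12$ thus receive the coefficients $1$ and $2$, whereas $\gamma$ gives them $0$ and $1$.

## 5 Lifted mixed 0-1 inequalities

Let $m=1$ and allow continuous variables in the seed, as in single node flow models with outflow arcs. The lifting function may now have sloped pieces. Theorem 2 gives a nondominated function, but without a useful bound on the work. Rounding the values of $f$ gives such a bound, at the price of an additive error.

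**Theorem 6** *Let $m=1$ and $f(d)>0$. Let $N$ be a positive integer and $\varepsilon=f(d)/N$. After solving $N$ optimization problems over $X^0$, each with at most one additional linear constraint, one can compute in $O(N^2)$ operations a superadditive valid lifting function $g$ with fewer than $N$ breakpoints and the following properties.*

**i** *Every superadditive valid lifting function $g'\ge g$ satisfies $g'\le g+\varepsilon$.*

**ii** *$g\ge f-\varepsilon$ on $E$.*

**iii** *$g\ge\hat f/1.7-2\varepsilon$ on $Z$.*

**Proof.** One problem gives $f(d)$. For $k=1,\ldots,N-1$, compute

$$\beta_k=d-\min\Big\{\sum_{j\in C_0}a_jx_j:\ x\in X^0,\ \sum_{j\in C_0}\alpha_jx_j\ge\alpha_0-k\varepsilon\Big\}.$$

Then $f(z)>k\varepsilon$ if and only if $z>\beta_k$. So the step function $\phi$ that (8) defines from these numbers satisfies $f-\varepsilon\le\varepsilon\phi\le f$.

The proof of Theorem 5 uses only the form (8), so we may apply it to $\phi$. Let $\tilde g$ be the resulting function, with $\tilde g=0$ if $N=1$, and put $g=\varepsilon\tilde g$. Then $g$ is superadditive and $g\le f$. By Proposition 3, $\phi_{\tilde g}=\tilde g$, and hence

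$$f_g\le\varepsilon\phi_{\tilde g}+\varepsilon=g+\varepsilon .$$

Now **i** follows from $g'\le f_g$. Claim **ii** follows from $f_g\ge\gamma$, since $\gamma=f$ on $E$ by the proof of Proposition 3. Finally, $\hat\phi\ge\hat f/\varepsilon-1$ and $\tilde g\ge\hat\phi/1.7-1$, which give **iii**. $\square$

The $N$ optimization problems may themselves be hard. However, they involve only the variables of the seed, and their number does not depend on how many variables are lifted.
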